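# LAPS: Listing All Rich Poses of Noiseless 3D Point Sets in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous pose and correspondence search for two noiseless 3D point sets with at most $n$ points each and arbitrary outliers. Call a pose *$k$-rich* if it keeps at least $k$ inliers after any $27$ lines are deleted. For every fixed $\varepsilon>0$ we give a randomized real-RAM algorithm, LAPS, that i) computes a list containing all $k$-rich poses in $O(n^{4+\varepsilon}/k^3)$ time, and ii) counts the inliers of every listed pose exactly in $O(n^{4+\varepsilon}/k^2)$ time. It thus finds a pose with the maximum number $k^*$ of inliers in $O(n^{4+\varepsilon}/(k^*)^2)$ time, provided that some such pose has at most $k^*/28$ inliers on any line. The corresponding bounds for triangle voting, which needs no such condition, have exponent $14/3$ in place of $4$. Our listing time is optimal up to the factor $n^\varepsilon$: for every $k$ up to a constant fraction of $n$, some inputs have $\Omega(n^4/(k^3\log n))$ poses that are $k$-rich.

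## 1. Introduction

> *Things which coincide with one another are equal to one another.*
> Euclid

Peng, Tsakiris and Vidal [15] showed that sorting by norm aligns two noiseless point sets under an unknown rotation in near-linear time. Their solver, ARCS, needs a known center of rotation and points in general position. They regard the problem with unknown translation as more important and largely open, and they ask whether accuracy and scalability must conflict.

Without general position, a scene with repeated structure can have many good poses. An accurate generator of hypotheses should miss none of them. We formalize this task as follows.

**Problem 1** (*pose listing*). Let $P,Q\subset\mathbb R^3$ have at most $n$ points each. A *pose* is an orientation-preserving isometry of $\mathbb R^3$. The *inliers* of an isometry $g$ are the pairs in
$$S_g=\{(x,y)\in P\times Q:\ y=g(x)\}.$$
We view $S_g$ as a subset of $\mathbb R^3$ through the first coordinate. A pose $g$ is *$k$-rich* if at least $k$ points of $S_g$ remain after any $27$ lines are deleted. Given an integer $1\le k\le n$, compute a list of poses that contains every $k$-rich pose.

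**Remark 1** (*richness*). Some condition on lines is needed, because collinear inliers are shared by infinitely many poses. A pose is $k$-rich if it has $k+54$ inliers with no three collinear, or $28k$ inliers with at most $k$ on any line. The inliers may all be coplanar. We have not optimized the number $27$.

**Theorem 1** (LAPS). *For every fixed $\varepsilon>0$, a randomized algorithm solves Problem 1 in $O(n^{4+\varepsilon}/k^3)$ time with probability at least $1-1/n$. In particular, there are $O(n^{4+\varepsilon}/k^3)$ poses that are $k$-rich.*

**Theorem 2** (*exact search*). *For every fixed $\varepsilon>0$, each of the following can be done with probability at least $1-1/n$.*

*(i) Solve Problem 1 and compute $|S_g|$ for every listed pose $g$, in $O(n^{4+\varepsilon}/k^2)$ time.*

*(ii) Let $k^*=\max_g|S_g|$ over all poses, and suppose that some maximizer has at most $k^*/28$ inliers on any line. Find a maximizer and its inliers in $O(n^{4+\varepsilon}/(k^*)^2)$ time, without knowing $k^*$.*

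**Theorem 3** (*optimality*). *There is $c>0$ such that, whenever $1\le k\le cn$, some instance of Problem 1 has at least $cn^4/(k^3\log n)$ poses that are $k$-rich.*

These results determine the worst-case cost of pose listing up to factors $n^\varepsilon$. It is linear at constant overlap, quadratic at $k=n^{2/3}$, and quartic at constant $k$.

LAPS rests on a partition of the pose space (§3) and has three steps.

The first step *localizes* (§4.1). It cuts both point sets into parts and samples pairs of parts. Inside a sampled pair, the inliers of a rich pose contain many collinear sets of some size $t$.

The second step *covers* (§4.2). For parts of size $m$, it computes about $m^4/t^3$ isometries that contain every pose of interest up to a reflection.

The third step *reflects* (§4.3). An isometry responsible for many poses must be much richer than they are. This gives an induction that bounds both the number of poses and the time to recover them.

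## 2. Prior Art: Hypotheses Versus Solutions

Maximizing $|S_g|$ is the *largest common point set* problem. Its classical solvers let pairs of congruent triangles vote for poses. Akutsu, Tamaki and Tokuyama [3] bounded the cost of voting by about $n^{4.69}$. A triangle has at most $n^{5/3+o(1)}$ congruent copies [2], and Choi and Goyal [8] used this to obtain deterministic time $n^{14/3+o(1)}/k$. Random sampling [3, 12] reduces the number of votes to $n^{14/3+o(1)}/k^2$ for exact scores, and to $n^{14/3+o(1)}/k^3$ for hypotheses alone. These are the best earlier worst-case bounds that we know. They also apply when the inliers lie on a few lines, a case that we exclude. For global solvers aimed at noisy data, see [21].

The number of solutions is a subject of incidence geometry. In the plane, Guth and Katz [11] proved the sharp bound $O(n^3/k^2)$ on poses with $k$ inliers, within the framework of Elekes and Sharir [9]. Bardwell-Evans and Sheffer [5] extended that framework to higher dimensions.

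The closest counting result in space is due to Tidor, Yu and Zakharov [19], as part of their solution of the distinct distances problem in $\mathbb R^3$. Under non-concentration assumptions, they bound the number of motions with $k\gg n^{2/3}$ inliers by about $n^3/k^{3/2}$, and they expect that this is not tight. Their assumptions allow at most $n^{2/3}$ points on a line, so such motions are rich in our sense. Up to $n^\varepsilon$, Theorem 1 improves their bound by the factor $(k/n^{2/3})^{3/2}$.

We borrow several ideas. Recursion with polynomial partitions of constant degree comes from [10, 17]. Our use of tangent spaces is related to the joints problem for varieties [20]. Solymosi and Tardos [18] counted rich transformations by cutting the point sets into cells, and our cells are those of [4]. Poses that differ from a fixed isometry by a reflection are identified as an obstacle in [19]. That paper also uses the classical correspondence between lines of inliers and lines of poses, which we need in Appendix C.

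## 3. Partitioning the Pose Space

**Conventions.** We use a real RAM that can solve polynomial equations of constant degree and draw random reals. As is usual for compressed quadtrees, it can also find the smallest dyadic cube containing two points.

We write $X\lessapprox Y$ if $X=O(n^\delta Y)$ for every fixed $\delta>0$, where an algorithm may depend on $\delta$. The letters $c,C$ denote positive constants that may change from line to line. Randomized claims hold *with high probability*: they fail with probability at most $n^{-C}$, for $C$ as large as we like. Subroutines with an expected time bound are restarted when they exceed twice that bound. Only $O(n^6)$ isometries have three noncollinear inliers, so union bounds over them are harmless.

An isometry is *improper* if it reverses orientation, and $\sigma_\pi$ is the reflection in a plane $\pi$. A pose $g$ and an improper isometry $h$ agree in at most one point, unless $g=h\sigma_\pi$ for some $\pi$. In that case they agree exactly on $\pi$.

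**Basic Idea.** A pair $(x,y)$ imposes three conditions on the six parameters of a pose. A polynomial of degree $D$ can cut the pose space into $O(D^6)$ cells, each of which is relevant to an $O(D^{-3})$ fraction of the pairs. Recursion on $\ell$ pairs then costs about $\ell^2$.

The difficulty is the zero set of the polynomial. On a $j$-dimensional piece of it, we need each pair to impose at least $j/2$ conditions. We show that the inliers that fail to do so are collinear, unless the piece consists of poses $h\sigma_\pi$ with $h$ fixed.

**Proposition 1.** *Let $Z\subseteq P\times Q$ have at most $\ell$ pairs, and let $1\le b\le\ell\le n^2$. In time $\lessapprox\ell^2/b$ we can compute $\lessapprox(\ell/b)^2$ objects of two kinds:*

- *buckets $Z'\subseteq Z$ with $|Z'|\le b$;*
- *witnesses $(h,W)$, where $h$ is an isometry and $W\subseteq S_h\cap Z$.*

*For every pose $g$, the set $S_g\cap Z$ is covered by five lines, one bucket, one witness $(h,W)$ with $h$ improper, and one witness $(g,W')$. Any of these may be absent. Given $g$, they can be located in $O(\log n)$ time.*

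The proof is in Appendix A.

## 4. LAPS: From Buckets to Rich Poses

We use three measures of a finite set $S\subset\mathbb R^3$, all monotone under inclusion:

- $\rho_a(S)$ is the least number of points left after deleting $a$ lines, and $\rho=\rho_{27}$.
- $\varphi(S)$ is the least number of points left after deleting nine planes.
- $\lambda(S)$ is the largest $t$ such that $t$ collinear points remain after any $27$ lines are deleted.

Thus a pose $g$ is $k$-rich if and only if $\rho(S_g)\ge k$. In this section $P$ and $Q$ have at most $m\le n$ points each.

### 4.1. Step 1: Localization

Fix $\delta>0$, and put $B=\lceil n^\delta\rceil$ and $m_i=\lceil m/B^i\rceil$. Appendix B splits each point set recursively, in time $\lessapprox m$. Level $i$ has $O(B^i)$ parts with at most $m_i$ points each. A *block* of level $i$ is a product $P'\times Q'$ of two such parts. The inliers of a pose lie in $O(B^i)$ of the $O(B^{2i})$ blocks.

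For a power of two $t\le m_i$, let
$$\nu=\frac{ck}{Bt\log n}.$$
Call $(i,t)$ *admissible* if $B^i\le m$ and $\nu\le CB^i$. Here $c$ is small and $C$ is large, depending on $\delta$. There are $O(\log n)$ admissible pairs. Since $m_i\le2m/B^i$, each satisfies
$$\frac{B^{2i}}{\nu}\cdot\frac{m_i^4}{t^3}=O\Big(B^3\log^3 n\cdot\frac{m^4}{k^3}\Big),\qquad \frac{m_i}{t}=O\Big(B\log n\cdot\frac mk\Big).\tag{1}$$

**Proposition 2.** *For every $k$-rich pose $g$ there is an admissible $(i,t)$ such that at least $\nu$ blocks $Z$ of level $i$ satisfy $\lambda(S_g\cap Z)\ge t$.*

The proof is in Appendix B. For each admissible pair, Step 1 draws $O(B^{2i}\log n/\nu)$ random blocks. With high probability, every $k$-rich pose has $\lambda\ge t$ in a block drawn for some $(i,t)$. It remains to list the poses with $\lambda\ge t$ in a given block.

### 4.2. Step 2: Covering up to a Reflection

Let $t_0$ be a large absolute constant. Let $\Omega$ contain each pair of $P\times Q$ independently with probability
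$$\theta=\min\{1,\ C\log n/t\}.$$
Running Proposition 1 on $\Omega$ with $b=1$ would cost about $m^4/t^2$. We gain another factor $t$ by stopping at buckets of size $t^3$ and exploiting collinearity inside them.

**Proposition 3.** *Let $1\le t\le m$ be an integer. In time $\lessapprox m^4/t^3$ we can compute a set $H$ of isometries, and sets $W_h\subseteq S_h\cap\Omega$ for $h\in H$, such that every pose $g\notin H$ has two properties.*

*(i) There are nine planes whose deletion leaves fewer than $t$ inliers of $g$ on every line.*

*(ii) If $\lambda(S_g)\ge t$, then $g=h\sigma_\pi$ for an improper $h\in H$ and a plane $\pi$ with*
$$\rho_{10}(S_h\cap\pi)\ge t/t_0,\qquad\rho_{10}(W_h\cap\pi)\ge1.$$

The proof is in Appendix C.

### 4.3. Step 3: Recovering the Reflections

**Algorithm.** Output the poses in $H$. For each improper $h\in H$, find nine planes whose deletion from $W_h$ leaves a set $X_h$ with $|X_h|\le2\varphi(W_h)$. Output $h\sigma_\pi$ for these nine planes and for every plane $\pi$ spanned by three points of $X_h$.

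This lists every pose with $\lambda(S_g)\ge t$. Indeed, suppose the plane $\pi$ of Proposition 3(ii) is not among the nine. It then loses at most nine lines, so $X_h\cap\pi$ is not collinear.

To find the nine planes, start with nine empty affine subspaces. Repeat the following up to $27$ times: pick a random uncovered point and a random subspace, and replace the subspace by its affine hull with the point. Stop if a subspace would reach dimension three. Keep the state with the fewest uncovered points.

To analyze this, fix nine optimal planes. While more than $2\varphi(W_h)$ points are uncovered, a step adds a point of some optimal plane to the corresponding subspace with probability at least $1/18$. At most $27$ such steps are possible. One run therefore succeeds with constant probability, and $O(\log n)$ runs suffice.

**Theory.** The cost of Step 3 depends on $\sum_h|X_h|^3$. We control this sum by the following count.

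**Proposition 4.** *For each $f\in\{\rho,\varphi,\lambda\}$ and each integer $k\ge1$, the number of isometries $h$ with $f(S_h)\ge k$ is $\lessapprox m^4/k^3$. Consequently*
$$\sum_h\varphi(S_h)^3\lessapprox m^4.\tag{2}$$

*Proof.* Reflecting $Q$ exchanges poses and improper isometries, so it suffices to count poses. Let $F_f(x)$ be the maximum of
$$\frac{k^3}{m^4}\,\#\{\text{poses }g:\ f(S_g)\ge k\}$$
over $m\le n$, integers $k\ge m/x$, and point sets of size at most $m$. It is finite and nondecreasing in $x$. It vanishes for $x<1$ and is constant for $x\ge n$. We prove three inequalities.

*From $\rho$ to $\lambda$.* By Proposition 2, every $k$-rich pose is counted in at least $\nu$ blocks for some admissible $(i,t)$. Double counting and (1) give
$$F_\rho(x)\le CB^3\log^4n\cdot F_\lambda(CxB\log n).\tag{3}$$

*From $\lambda$ to $\varphi$.* Let $m/t\le x$, and fix a successful output of Proposition 3. Assign each pose $g\notin H$ with $\lambda(S_g)\ge t$ to an isometry $h$ as in (ii). Let $J(h)$ be the number of poses assigned to $h$. Their planes are distinct.

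Suppose $J(h)\ge18$, and delete any nine planes from $S_h$. At least $J(h)/2$ of the assigned planes are not deleted, and each of them retains a set with $\rho_1\ge t/t_0$. Such a set has at least $(t/t_0)^3$ ordered noncollinear triples. Distinct planes share no such triple. Hence
$$\varphi(S_h)^3\ge\tfrac12J(h)\,(t/t_0)^3.$$
Now let $s\ge3$. The isometries with $J(h)<s^3$ account for at most $s^3|H|$ poses. All others have $\varphi(S_h)\ge cst$ and $J(h)=O(\varphi(S_h)^3/t^3)$. Summing over dyadic values of $\varphi(S_h)$ gives
$$F_\lambda(x)\lessapprox s^3+F_\varphi(Cx/s).\tag{4}$$

*From $\varphi$ to $\rho$.* Apply Proposition 3 with $t=\lceil k/54\rceil$. Suppose $g\notin H$ and $\varphi(S_g)\ge k$. By (i), $g$ has a set of at least $k$ inliers with fewer than $k/54$ on any line. So $\rho(S_g)\ge k/2$, and
$$F_\varphi(x)\lessapprox1+F_\rho(2x).\tag{5}$$

Fix $0<\eta<1/2$ and take $s=n^\eta$. For sufficiently small $\delta$ and large $n$, inequalities (3)–(5) give
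$$F_\rho(x)\le n^{\eta^2}\big(n^{3\eta}+F_\rho(xn^{-\eta/2})\big).$$
Starting from $x=n$, the argument drops below $1$ after at most $2/\eta+1$ iterations. Thus $F_\rho(n)=O(n^{6\eta})$. Since $\eta$ is arbitrary, $F_\rho\lessapprox1$. Then (5) and (4) bound $F_\varphi$ and $F_\lambda$, and a dyadic sum gives (2). ∎

*Proof of Theorem 1.* For each $h$, fix nine planes that attain $\varphi(S_h)$, independently of $\Omega$. Since $W_h\subseteq S_h\cap\Omega$, the Chernoff bound gives
$$\varphi(W_h)\le2\theta\,\varphi(S_h)+O(\log n)$$
for all $h$. By (2), Step 3 takes time
$$\lessapprox\ |H|+\sum_h|W_h|+\theta^3m^4\ \lessapprox\ m^4/t^3.$$
Run Steps 2 and 3 on every block drawn in Step 1. By (1), the total time is $\lessapprox B^3n^4/k^3$. Choose $\delta$ small in terms of $\varepsilon$. ∎

## 5. Scoring the Poses

Testing a pose point by point takes about $n$ time, which is too slow for Theorem 2. We score the poses together instead.

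We use point location [7]. An arrangement of $N$ hyperplanes in $\mathbb R^d$ can be preprocessed in $O(N^d)$ time so that the face containing a query point is found in $O(\log N)$ time.

**Proposition 5.** *Given point sets of size at most $m$ and a set $\Gamma$ of poses, we can compute $|S_g|$ for all $g\in\Gamma$ in time $\lessapprox m^4+|\Gamma|$.*

*Proof.* Apply Proposition 1 to $P\times Q$ with $\ell=m^2$ and $b=1$. Merge the witnesses of each improper $h$ into a set $W_h$. Compute nine planes and a remainder $X_h$ as in §4.3. Preprocess the arrangement dual to $X_h$, and store the points of $X_h$ on each plane that $X_h$ spans. By (2), this takes time $\lessapprox m^4$.

We cover each $S_g$ by $O(1)$ lines and an explicit set of pairs. The five lines and the bucket cost $O(1)$. A witness $(g,W')$ is read by only one pose. It remains to treat $W_h\cap\pi$ when $g=h\sigma_\pi$.

If $\pi$ is one of the nine planes, we scan $W_h$. This happens at most nine times for each $h$. Otherwise we add the lines in which $\pi$ meets the nine planes, and we locate $\pi$ in the dual arrangement. If $X_h\cap\pi$ is collinear, we add one more line. If not, we read its stored points. Distinct poses have distinct planes, so these reads cost $O(|X_h|^3)$ for each $h$. The explicit sets therefore have total size $\lessapprox m^4+|\Gamma|$.

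The inliers of $g$ on a line are the points of $P\times Q$ on the corresponding line of $\mathbb R^6$. Project randomly to the plane, which almost surely creates no new incidence. Point location among the at most $m^2$ dual lines counts these inliers in $O(\log n)$ time, after $O(m^4)$ preprocessing.

Finally, test the $O(1)$ crossing points of the lines to correct for double counting. Add the distinct explicit pairs that are inliers and lie on none of the lines. ∎

*Proof of Theorem 2.* Let $\Gamma$ be the list of Theorem 1, and take the last level $i$ with $B^i\le k$. For each pose, Appendix B finds $O(B^i)$ blocks of that level that contain all its inliers, in $O(B^{i+1})$ time. Apply Proposition 5 to each block and the poses that reach it. The total time is
$$\lessapprox\ Bk|\Gamma|+B^{2i}m_i^4\ \lessapprox\ B^2n^4/k^2.$$
Taking $\delta$ small proves (i).

For (ii), run (i) on decreasing powers of two $k$, and stop once a listed pose has at least $28k$ inliers. This cannot happen while $k>k^*/28$. The assumed maximizer has $\rho\ge k^*/28$, so it is listed at the first $k\le k^*/28$. At that point $k>k^*/56$. Return the best listed pose and find its inliers by sorting. ∎

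## 6. Optimality on the Integer Lattice

*Proof of Theorem 3.* Choose $M=\Theta(n^{1/3})$ so that the ball of radius $3M$ about the origin has at most $n$ integer points. Let $Q$ be the set of these points, and let $P$ consist of those of norm at most $M$. Put $K=c_1n/k$ for a small constant $c_1$. If $c$ is small enough, then $K$ is large.

We use Kneser's neighbor construction [13]. Let $p\in[K,2K]$ be prime. The smooth conic $u\cdot u=0$ in the projective plane over $\mathbb F_p$ has $p+1$ points. By Hensel's lemma, each is represented by some $u\in\mathbb Z^3$ with $u\cdot u\equiv0\pmod{p^2}$. Put
$$\Lambda=\{x\in\mathbb Z^3:\ x\cdot u\equiv0\bmod p\},\qquad L=\Lambda+\mathbb Z\,u/p.$$
The lattice $L$ is integral, has covolume one, and satisfies $L\cap\mathbb Z^3=\Lambda$. Every integral lattice of covolume one in $\mathbb R^3$ is isometric to $\mathbb Z^3$. Hence $RL=\mathbb Z^3$ for a rotation $R$.

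For $x_0,y_0\in P$, the pose $x\mapsto R(x-x_0)+y_0$ has inlier set $P\cap(x_0+\Lambda)$. Fix one $x_0$ in each coset that meets $P$. Different choices of $\Lambda$, the coset and $y_0$ then give different poses.

A nonzero integer vector shorter than $p$ belongs to at most two of the $p+1$ lattices, because a line meets the conic at most twice. So at least half of the lattices have no nonzero vector shorter than $c_2p^{1/3}$, for an absolute constant $c_2>0$.

For such a lattice, a coset has $O(n/p)$ points in $P$, and $O((n/p)^{1/3})$ of them lie on any line. Therefore $\Omega(p)$ cosets have at least $|P|/(2p)$ points in $P$. For small $c_1$, these cosets give $k$-rich poses.

There are $\Omega(K/\log K)$ primes. Each gives $\Omega(K)$ lattices, each lattice gives $\Omega(K)$ cosets, and there are $\Omega(n)$ choices of $y_0$. The product is $\Omega(n^4/(k^3\log n))$. ∎

## 7. Discussion and Future Work

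Our results concern exact coincidences and say nothing about noise. LAPS has very large constants, and we have not implemented it.

We do not list poses whose inliers lie on $27$ lines. In particular, the assumption of Theorem 2(ii) forces $k^*\ge56$. It would be interesting to replace $27$ by $1$ in Theorem 1. That would bound the number of pairs of congruent nondegenerate triangles by $n^{4+\varepsilon}$ apart from the poses with most of their inliers on one line, and would be a step towards a sharp analysis of plain triangle voting.

Finally, Theorem 3 bounds the size of the output. It does not exclude a faster algorithm that returns a single best pose, and we do not know whether Theorem 2 is optimal.

## A. Proof of Proposition 1

We use the following theorem of [1].

**Fact 1** (*polynomial partitioning*). Take $N$ semialgebraic sets in $\mathbb R^j$ of bounded complexity and dimension at most $e$, with repetitions allowed, and fix a constant $D$. In expected time $O_D(N)$ one can find a nonzero polynomial of degree at most $D$ such that each of the $O(D^j)$ components of its nonzero set meets $O(N/D^{j-e})$ of the sets. The last two implied constants do not depend on $D$.

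### A.1. Tangent Spaces

Identify a tangent vector $\dot g$ at the pose $g(x)=Rx+\tau$ with the vector field
$$\xi(x)=R^{-1}\dot g(x)=\alpha\times x+\beta.$$
For a plane $\pi$, let $T_\pi$ be the three-dimensional space of such fields that are normal to $\pi$ along $\pi$. It consists of the rotations about lines of $\pi$ and the translations normal to $\pi$.

Let $T$ be a $j$-dimensional space of fields, and put $T(x)=\{\xi(x):\xi\in T\}$. Call $x$ *bad* if $\dim T(x)<j/2$. For $j=6$ there are no bad points.

**Lemma 1.** *Either the bad points are collinear, or $T=T_\pi$ and they form the plane $\pi$.*

*Proof.* Let $x\ne x'$ be bad. The evaluation map $T\to T(x)\oplus T(x')$ has a target of dimension at most $j-1$. Its kernel consists of rotations about the line $xx'$, so it has dimension at most one. Hence the map is onto, and $T$ contains these rotations.

Every field satisfies $\langle\xi(x)-\xi(x'),x-x'\rangle=0$. By surjectivity, $T(x)$ and $T(x')$ are both orthogonal to $x-x'$.

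If three bad points span a plane $\pi$, then every $\xi\in T$ is normal to $\pi$ at these points, and hence along $\pi$. So $T\subseteq T_\pi$. The rotations about the three sides of the triangle are independent, so $T=T_\pi$. Finally, $T_\pi(x)$ has dimension one on $\pi$ and three elsewhere. ∎

Represent a rotation by a quaternion $w$, and regard vectors as pure quaternions. The Study map
$$g\mapsto[w:\tau w]\in\mathbb{RP}^7\tag{6}$$
is a smooth embedding. Its image lies on the quadric defined by the nondegenerate form $q(w,v)=\langle w,v\rangle$.

**Lemma 2.** *Let $V$ be a connected smooth three-dimensional manifold of poses whose tangent space at every $g$ has the form $T_{\pi(g)}$. Then $g\sigma_{\pi(g)}$ is constant on $V$.*

*Proof.* Along a curve $f=(w,\tau w)$ with $|w|=1$, we have
$$q(\dot f)=\langle\dot w,\dot\tau w\rangle=\tfrac12\langle\alpha,\beta\rangle.$$
This vanishes for rotations about a line and for translations. Since also $q(f)=0$ along the curve, $q$ vanishes on every tangent space of the four-dimensional cone over $V$ in $\mathbb R^8$. Each such tangent space is therefore its own orthogonal complement for the bilinear form $q(\cdot,\cdot)$.

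Let $F$ parametrize the cone locally. Differentiating $q(F_j,F_k)=0$ shows that $q(F_{ij},F_k)$ is antisymmetric in $j,k$. It is also symmetric in $i,j$, so it is zero. Thus $F_{ij}$ is tangent, and the tangent space is locally constant. The cone is therefore locally an open subset of its tangent space.

Fix $g_0\in V$ and put $h=g_0\sigma_{\pi(g_0)}$. The three-dimensional family $\{h\sigma_\pi\}$ has tangent space $T_\pi$ at $h\sigma_\pi$, so the same conclusion holds for it. This family and $V$ have the same tangent space at $g_0$, and so they coincide near $g_0$. Since $T_\pi$ determines $\pi$, the map $g\mapsto g\sigma_{\pi(g)}$ is locally constant. ∎

### A.2. The Recursion

A *stratum* is a connected smooth semialgebraic manifold of poses, of dimension $j$, that a coordinate projection maps diffeomorphically onto an open subset of $\mathbb R^j$. For $j=3$ we require that either all or none of its tangent spaces have the form $T_\pi$. In the first case we call it a *mirror stratum*, and Lemma 2 attaches an improper isometry $h$ to it.

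By smooth cylindrical decomposition [6], a semialgebraic set of poses of bounded complexity splits in constant time into $O(1)$ strata of bounded complexity.

A node of the recursion is a pair $(V,Z')$ with $V$ a stratum and $Z'\subseteq Z$. The roots are the strata of the whole pose space, with $Z'=Z$. A node of dimension $j$ is processed as follows.

1. If $|Z'|\le b$, output the bucket $Z'$ and stop.
2. If $V=\{g\}$, output the witness $(g,S_g\cap Z')$ and stop.
3. If $V$ is a mirror stratum, output the witness $(h,S_h\cap Z')$.
4. For $z=(x,y)\in Z'$, let $G_z$ be the set of $g\in V$ such that $g(x)=y$ and $x$ is not bad for $T_gV$. Apply Fact 1 to the projections of these sets in $\mathbb R^j$.
5. For each component, recurse on $V$ with those $z$ whose projected $G_z$ meets it. Split the zero set in $V$ into strata of smaller dimension, and recurse on each of them with all of $Z'$.

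At every point of $G_z$, the map $g\mapsto g(x)$ has rank at least $j/2$ on $V$. Hence $\dim G_z\le j/2$. The complexity of $G_z$ depends only on that of $V$, and the children that come from components keep the same $V$. We can therefore choose one degree $D$ for each dimension, in decreasing order of dimension.

Let $\mathcal T_j(\ell)$ be the expected time spent at and below a node of dimension $j$ with at most $\ell$ pairs. For $\ell>b$,
$$\mathcal T_j(\ell)\le CD^j\,\mathcal T_j(C\ell/D^{j/2})+O_D\Big(\ell+\max_{i<j}\mathcal T_i(\ell)\Big).$$
Choose $D$ so that $C^{3+\delta}D^{-j\delta/2}\le1/2$. Induction on $j$ and $\ell$ gives $\mathcal T_j(\ell)=O(b(\ell/b)^{2+\delta})$ for $\ell\ge b$. The same recurrence with unit costs bounds the number of nodes by $O((\ell/b)^{2+\delta})$.

A pose $g$ follows one path, of length $O(\log n)$. An inlier is dropped from this path only if it is bad for $T_gV$ at the current stratum $V$. The path meets at most one stratum of each dimension. By Lemma 1, the dropped inliers lie on five lines, except for those dropped at a mirror stratum. These lie in $S_h$, so they belong to the witness of the first node with that stratum. The inliers that are never dropped lie in the final bucket or witness. ∎

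## B. The Hierarchy and Proof of Proposition 2

**Lemma 3.** *A set of at most $Bm'$ points can be split in near-linear time among $O(B)$ disjoint cells with at most $m'$ points each, where a cell is a dyadic cube with at most one smaller dyadic cube removed. For any two such systems and any isometry $g$, only $O(B)$ pairs of cells satisfy $g(A)\cap A'\neq\varnothing$.*

*Proof.* Translate the points into one dyadic cube. Going from small cubes to large ones, mark a cube if it has more than $m'$ points outside its marked subcubes. This can be done on the compressed quadtree, and it marks at most $B$ cubes. Add the root and the least common ancestors of marked cubes. Call the resulting $O(B)$ cubes *special*.

Each of the eight children $E$ of a special cube contains at most one maximal special cube, possibly $E$ itself. Remove it from $E$ to obtain a cell. These cells partition the root. If the cell is nonempty, then $E$ is unmarked, so the cell has at most $m'$ points.

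Define the size of the cell to be the side of $E$. Take a point $x$ of the cell and any $r>0$ not exceeding its size. At least $7/8$ of the dyadic cube that contains $x$ and has side in $(r/2,r]$ belongs to the cell. By volume, a cell of size $r$ therefore meets only $O(1)$ cells of size at least $r$ in the other system, however that system is moved. Charge each intersecting pair to its smaller cell. ∎

Apply Lemma 3 inside every part of level $i$, with $m'=m_{i+1}$. Stop at the first level $I=O(1/\delta)$ with $m_I=1$. The inliers of a pose in one block lie in at most $CB$ child blocks, which are found by $O(B^2)$ intersection tests. So $O(B^i)$ blocks of level $i$ contain all the inliers, and we find them in $O(B^{i+1})$ time.

*Proof of Proposition 2.* It suffices to find a level $i$ with $B^i\le m$ whose blocks $Z$ satisfy
$$\sum_Z\lambda(S_g\cap Z)=\Omega(k/B).\tag{7}$$
Dyadic pigeonholing then gives $t$. The pair $(i,t)$ is admissible because only $O(B^i)$ blocks contain inliers.

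If $\lambda(S_g)\ge k/54^I$, take $i=0$. Otherwise some $27$ lines can be deleted to leave a set $S$ with $|S|\ge k$ and with fewer than $|S|/54^I$ points on every line.

Let $\mu(Z)$ be the size of a largest collinear subset of $S\cap Z$, and let $M_i$ be the sum of $\mu(Z)$ over level $i$. Then $M_0<|S|/54^I$ and $M_I=|S|$. Take the largest $i$ with $M_i<|S|/54^{I-i}$. It satisfies
$$i<I,\qquad M_{i+1}>54M_i,\qquad M_{i+1}\ge k/54^I.$$

Fix a block $Z$ of level $i$, and choose a largest collinear subset of $S$ in each child $Z'$. At most $CB$ of these subsets are nonempty. Any $27$ lines remove at most $27\mu(Z)$ of their points. Therefore
$$\lambda(S_g\cap Z)\ge\frac1{CB}\Big(\sum_{Z'}\mu(Z')-27\mu(Z)\Big).$$
The sum over $Z$ is at least $M_{i+1}/(2CB)$, which proves (7). ∎

## C. Proof of Proposition 3

### C.1. Reduction to One Bucket

**Small $t$.** If $t<t_0$, then $\Omega=P\times Q$. Apply Proposition 1 with $\ell=m^2$ and $b=1$, and form $H$ and the sets $W_h$ from the witnesses. The inliers of a pose $g\notin H$ are covered by six lines and one $W_h$ with $h$ improper. Both (i) and (ii) follow.

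For $t\ge t_0$, call a line *long* for $g$ if it contains at least $t$ inliers. Say that $h$ *records* the line if $W_h$ contains at least $11$ of these inliers. We will ensure the following.

> $(\ast)$ For every pose $g\notin H$, at most two improper isometries in $H$ record all but at most seven of its long lines.

This implies (i), because the lines recorded by one $h$ lie in the plane where $g$ and $h$ agree. For (ii), a pose with $\lambda(S_g)\ge t$ has at least $28$ long lines, so one $h$ records $11$ of them. After any ten lines are deleted, one of these $11$ has lost at most ten points. It keeps $t-10\ge t/t_0$ points of $S_h$ and at least one point of $W_h$.

**Large $t$.** Suppose $t\ge t_0$ and $t^3>m^2$, so that $t^2\ge8m$. Two lines share at most one point. Hence each point set has $O(m/t)$ lines with at least $t$ points, and these lines have $O(m)$ incidences with it in total. We find them by testing the lines spanned by $O((m/t)\log n)$ random points. This takes time $\lessapprox m^3/t^2\le m^4/t^3$.

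Sample the incidences $(x,L_1)$ in $P$ at rate $\theta$. Combine each with every incidence $(y,L_1')$ in $Q$, and with every pair of such lines $L_2\ne L_1$ in $P$ and $L_2'$ in $Q$. At most four poses send $(x,L_1,L_2)$ to $(y,L_1',L_2')$. Put them in $H$.

There are $\lessapprox m^4/t^3$ combinations. With high probability they include every pose with two long lines, so $(\ast)$ holds. The sample $\Omega$ is not generated in this case.

**Intermediate $t$.** Suppose $t\ge t_0$ and $t^3\le m^2$. Apply Proposition 1 with $\ell=m^2$ and $b=t^3$. For each witness $(h,W)$, add $h$ to $H$ and $W\cap\Omega$ to $W_h$. There are $\lessapprox m^4/t^6$ buckets. Call a line *full* for $g$ in a bucket if at least $t/2$ of its inliers belong to that bucket.

**Lemma 4.** *For one bucket, we can enlarge $H$ and the sets $W_h\subseteq S_h\cap\Omega$ in time $\lessapprox t^3$ so that the following holds. If a pose $g\notin H$ has at least three full lines in the bucket, then one improper $h\in H$ records all of them.*

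Apply Lemma 4 to every bucket. Take $g\notin H$ and a long line other than the five lines of Proposition 1. Either it is full in the bucket of $g$, or at least $t/2-5$ of its inliers lie in the improper witness of $g$. In the second case it is recorded with high probability. By Lemma 4, either the full lines are all recorded by one isometry or there are at most two of them. This proves $(\ast)$. ∎

### C.2. Proof of Lemma 4

We use two more published results.

**Fact 2** (*simplicial partitions* [14]). Given $M$ points in the plane and $2\le s<M$, one can split them in time $O(M^{1+\delta})$ into classes of size between $s$ and $2s$. Each class is enclosed in a triangle or segment, and every line crosses $O(\sqrt{M/s})$ of the enclosures. Here *crosses* means meets without containing.

**Fact 3** (*Guth–Katz* [11]; see [16] for this form). If at most $s$ of $N$ lines in $\mathbb R^3$ lie in any plane, then the number of their incidences with $M$ points is
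$$O\big(M^{1/2}N^{3/4}+M^{2/3}N^{1/3}s^{1/3}+M+N\big).$$

Lift each pair $(x,y)$ of the bucket $Z'$ to the point $(x,y,|x|^2-|y|^2)$ of a quadric in $\mathbb R^7$. The line through two points of the quadric lies on it exactly when $|x-x'|=|y-y'|$. Call such a line *null*. It is the lifted graph of an isometry between two lines of $\mathbb R^3$, and we call the first of these its *axis*. Collinear inliers of a pose lift to a null line.

All projections below are random. Almost surely, they create no new coincidences or incidences among the given objects, no new collinear triples, and, in $\mathbb R^3$, no new coplanar families of lines.

**Finding the lines.** Project $Z'$ to the plane and apply Fact 2 with $s=Ct$, using a single class if $|Z'|\le s$. For large $C$, every line crosses at most $t/4$ enclosures. Each point of $Z'\cap\Omega$ casts one vote for every line that joins it to another point of its class. This takes time $\lessapprox t^3$.

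A line that contains exactly one point of a class crosses its enclosure. So a line with at least $t/2$ points has at least $t/4$ potential voters. Keep the lines with at least $\theta t/8$ votes.

By the Chernoff bound, we keep every line with at least $t/2$ points, and only lines with at least $t/16$ points. Each kept line has at least $11$ voters. It is null, because it meets the quadric in at least three points.

**Removing crowded planes.** Take any $N\ge C_1t^2$ kept lines, where $C_1$ is a large constant, and project them to $\mathbb R^3$. They have at least $Nt/16$ incidences with at most $t^3$ points. In Fact 3, only the second term can be this large. Hence some plane contains at least $cN^2/t^3\ge N/t$ of the lines. Repeating this argument, if $N\ge10C_1t^2$, then $3t$ planes cover $9/10$ of the lines.

To find such planes approximately, sample the lines at rate $\min\{1,Ct\log n/N\}$. With high probability, some $3t$ planes with at least three sampled lines each cover $3/4$ of the sample. A greedy choice of up to $3t$ such planes therefore covers a fraction at least $\frac34(1-1/e)$ of the sample. By the Chernoff bound and a union bound over the $N^{O(t)}$ possible choices, these planes cover at least $N/5$ of all the lines.

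Delete the covered lines. To identify them, cut everything with a random plane and use planar point location. After $O(\log n)$ rounds and time $\lessapprox t^3$, we have chosen $\lessapprox t$ planes, and $O(t^2)$ lines remain.

Each chosen plane comes from a plane of $\mathbb R^7$ that contains three null lines and hence lies on the quadric. That plane is the lifted graph of an isometry between two planes. Extend it to an improper isometry $h$, and add $h$ to $H$.

Now go through all $(x,y)\in Z'\cap\Omega$. If $y=h(x)$, add the pair to $W_h$. Otherwise add $h\sigma$ to $H$, where $\sigma$ is the reflection that exchanges $x$ and $h^{-1}(y)$. Over all chosen planes, this takes time $\lessapprox t\cdot t^2$.

Suppose a full line of $g$ lies in the plane that gave $h$. Then $h^{-1}g$ is improper and fixes a line pointwise, so it is a reflection. If $g$ has an inlier in $Z'\cap\Omega$ outside $S_h$, we have just added $g$ to $H$. Otherwise all those inliers lie in $W_h$, and $h$ records every full line of $g$.

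**Intersecting the remaining lines.** It remains to treat poses whose full lines are all among the $N=O(t^2)$ remaining ones. In the coordinates (6), the poses that agree with the null line through $(x,y)$ and $(x',y')$ are
$$\{[w:\ yw-wx]\ :\ w\ne0,\ (y-y')w=w(x-x')\}.$$
The equation for $w$ has a two-dimensional solution space. So this set is a projective line, which we call a *pose line*. Distinct null lines have distinct pose lines.

We claim that if three or more pose lines are coplanar, then one improper isometry agrees with all their null lines. The pose lines meet pairwise, so the union of the null lines preserves distances and extends to an isometry $h$. If the axes are coplanar, we can choose $h$ improper.

It therefore suffices to show that the axes are coplanar when $h$ is a pose. In that case all the pose lines pass through $h$. Their tangent vectors there are rotations about the distinct axes, and they span a two-dimensional space. So any third one has the form $\xi_3=a_1\xi_1+a_2\xi_2$ with $a_1a_2\neq0$.

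Take a point $x$ on the third axis and off the first two. The nonzero vectors $\xi_1(x)$ and $\xi_2(x)$ are parallel. They are normal to the planes spanned by $x$ with the first and second axes, so these planes coincide. Hence the first two axes span a plane that contains the third. This proves the claim.

Project the pose lines to $\mathbb R^3$. We will list points and coplanar families of lines such that every point on at least three lines is either listed or has all its lines in one listed family.

Apply Fact 1, and recurse on the $O(N/D^2)$ lines that meet each of the $O(D^3)$ components. Stop when fewer than three lines remain. Split the zero set into $O_D(1)$ connected smooth semialgebraic pieces, such that on each two-dimensional piece the second fundamental form vanishes everywhere or nowhere. In the first case the piece is planar, and we list the family of lines in its plane. For each piece and each line, we also list the isolated points and the interval endpoints of their intersection.

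Consider an unlisted point of a piece that lies on at least three lines. Every line through the point is locally contained in the piece. So the piece is a surface whose second fundamental form vanishes in three directions, and hence vanishes at that point. The piece is therefore planar, and its listed family contains all these lines.

The time and the output size satisfy
$$\mathcal T(N)\le CD^3\,\mathcal T(CN/D^2)+O_D(N).$$
Both are therefore $\lessapprox N^{3/2}=O(t^3)$.

Lift every listed point along its line to a pose, and add that pose to $H$. For every listed family of at least three lines, add the improper isometry $h$ of the claim to $H$, and add $11$ voters of each line to $W_h$. Every remaining pose with at least three full lines is now in $H$ or has all of them recorded by one $h$. ∎
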